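# Adaptive Recovery from Binary Measurements Attains the Metric Entropy to First Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal from a compact class $K\subset\mathbb R^n$ is observed through the signs of Gaussian measurements, each compared with a threshold computed from the earlier bits. Any description of accuracy $\epsilon$ needs at least $H$ bits, where $H$ is the $\epsilon$-entropy of $K$. We prove that $H+O(\omega+\sqrt H)$ binary measurements suffice, with high probability, for all signals of $K$ at once. Here $\omega$ is the squared Gaussian width that also bounds the number of unquantized measurements needed. For signals in the unit ball that are $s$-sparse in an arbitrary dictionary with $N$ atoms, and for $\epsilon\ge2^{-s}$, the count is at most $s\log_2(1/\epsilon)+O(s\log(eN/s))$. The previous adaptive bound, for orthonormal bases, has order $s\log(N/s)\log(1/\epsilon)$.

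The general scheme enumerates a net and is not efficient. We also give two schemes that solve polynomially many convex programs, with guarantees for each fixed signal. The first attains the same bound on every convex class. The second recovers exactly $s$-analysis-sparse signals in any tight frame, for $s\ge\log N$, from $(1+\delta)s\log_2(1/\epsilon)+O_\delta(s\log N)$ measurements.

## I. Introduction

The cost of acquiring a signal depends on what is known about it beforehand. Suppose that $\boldsymbol f$ belongs to a known compact set $K\subset\mathbb R^n$ and that a Euclidean error $\epsilon$ is acceptable. Two numbers describe this cost.

The first is the number of bits needed to store the signal. It is the metric entropy
$$H_\epsilon(K)=\log_2\big(\text{least number of balls of radius }\epsilon\text{ that cover }K\big).$$

The second comes from compressed sensing (CS), where one observes $\boldsymbol{Af}$ for a matrix $\boldsymbol A\in\mathbb R^{m\times n}$ with independent standard normal entries. Define the normalized secants of $K$ and their squared Gaussian width by
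$$\Gamma_\epsilon=\Big\{\frac{\lambda(\boldsymbol f-\boldsymbol f')}{\max(\epsilon,\|\boldsymbol f-\boldsymbol f'\|_2)}:\ \boldsymbol f,\boldsymbol f'\in K,\ 0\le\lambda\le1\Big\},\qquad \omega_\epsilon(K)=1+w(\Gamma_\epsilon)^2 .$$
It is standard that $O(\omega_\epsilon)$ real-valued measurements determine every signal of $K$ to accuracy $\epsilon$.

In one-bit CS [2], each measurement passes through a comparator:
$$y_t=\operatorname{sign}(\langle\boldsymbol a_t,\boldsymbol f\rangle-\varphi_t),\qquad t=1,\dots,m.\tag{1}$$
We consider *adaptive schemes*. The rows $\boldsymbol a_t$ of $\boldsymbol A$ cannot be chosen or reused, but the threshold $\varphi_t$ may depend on $\boldsymbol a_1,\dots,\boldsymbol a_t$ and $y_1,\dots,y_{t-1}$. No analog value is stored.

Beheshti, Daei and Haddadi [1] studied this feedback loop for signals that are sparse in a redundant dictionary $\boldsymbol D\in\mathbb R^{n\times N}$. A signal is *$s$-synthesis-sparse* if $\boldsymbol f=\boldsymbol{Dx}$ with $\|\boldsymbol x\|_0\le s$, and *$s$-analysis-sparse* if $\|\boldsymbol D^T\boldsymbol f\|_0\le s$. They sought exponential error decay, and thresholds that draw as much information as possible from each sample.

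A comparator delivers at most one bit. We show that it can deliver essentially a full bit of the best possible description of the signal, whatever the class is.

### A. Contributions

1. **The entropy limit for every class.** With $H_\epsilon+O(\omega_\epsilon+\sqrt{H_\epsilon})$ measurements, all of $K$ is recovered to accuracy $\epsilon$ (Theorem 1). No method can use fewer than $H_\epsilon$. The scheme tolerates small analog noise and, at an additive cost, bit errors in arbitrary positions. It enumerates a net of $K$.

2. **Convex classes.** For convex $K$ of diameter at least $6\epsilon$, the term $\omega_\epsilon$ is also necessary for uniform recovery. For each fixed signal, the bound of Theorem 1 is attained with polynomially many convex projections (Theorem 2).

3. **The exact decay rate for dictionary-sparse signals.** For every dictionary, the optimal error is $2^{-(1+o(1))m/d}$, where $d$ is the largest dimension of a subspace in the sparse model (Section III). For analysis-sparse signals in a tight frame with $s\ge\log N$, an efficient scheme reaches the exponent $m/((1+\delta)s)$ for each fixed signal (Theorem 3). The exponent improves further when the frame is suitably conditioned.

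### B. Prior Works and Key Differences

With fixed thresholds, the error decays only polynomially in $m$. See [3] for sparse signals and [6] for approximately sparse signals. Covering-number bounds for nonadaptive measurements and general priors appear in [10].

Adaptive thresholds were explored in [7]. For $s$-sparse vectors, [4] proves accuracy $\epsilon$ from $O(s\log(n/s)\log(1/\epsilon))$ measurements. The work [5] treats tight frames with fixed thresholds and anticipates a similar adaptive bound under exact sparsity. The schemes of [1] and [4] solve a new CS problem each time the error is halved, so they pay the cost $\omega_\epsilon$ at every scale. Theorem 1 pays it once.

Noise-shaping quantizers feed back analog quantities. For the Euclidean ball in $\mathbb R^d$, Chou and Güntürk [8] obtain the nearly optimal error $\sqrt d\,2^{-(1-\eta)m/d}$ in this way. For sparse signals, [9] obtains exponential decay in the bit rate, with an unspecified constant in the exponent. We know of no earlier bound with leading constant one for general classes, or for sparse vectors in the model (1).

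Several of our tools have precedents.

- Weighted medians with multiplicative penalties go back to Horstein [11]; see also [12].
- The weight-preserving update in Algorithm 1 adapts the density update of [13].
- Intrinsic volumes serve as search potentials in [14], [15]. The Wills functional is related to coding and covering numbers in [16].
- Lemma 1 uses the determinant potential of linear bandits [17].
- The decoder of Algorithm 2 uses the tolerance of $\ell_1$ regression to outliers [18].
- The converse in Theorem 2 is a Dvoretzky-type argument of the kind used for random sections of convex bodies [19].

The main new step bounds the total loss from imperfect bisections along all bit sequences simultaneously (Lemmas 1 and 2).

*Notation.* $B(\boldsymbol x,\rho)$ is a closed Euclidean ball, and $w(U)=\mathbb E\sup_{\boldsymbol v\in U}\langle\boldsymbol g,\boldsymbol v\rangle$ for a standard normal vector $\boldsymbol g$. The symbols $C,c,C_0,C_1,\dots$ denote positive absolute constants, and $C,c$ may change from line to line. Logarithms without a base are natural. $\boldsymbol D_S$ consists of the columns of $\boldsymbol D$ indexed by $S$. Running times count real arithmetic operations and calls to a convex solver.

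## II. Main Result

**Theorem 1 (Main theorem).** *Let $K\subset\mathbb R^n$ be compact and nonempty. Let $\epsilon>0$ and $u\ge1$, and let $F\ge0$ be an integer. Write $H=H_\epsilon(K)$ and $\omega=\omega_\epsilon(K)$. Algorithm 1 takes*
$$m\le H+C\big(\omega+\sqrt H+F\log(H+2\omega)+u\big)$$
*measurements. With probability at least $1-e^{-u}$ over $\boldsymbol A$, its output satisfies*
$$\|\widehat{\boldsymbol f}-\boldsymbol f\|_2\le\epsilon\qquad\text{for all }\boldsymbol f\in K.$$
*On the same event, this remains true if each $\langle\boldsymbol a_t,\boldsymbol f\rangle$ is perturbed by at most $\epsilon/101$ and any $F$ of the bits are flipped before they are fed back.*

*Proof.* See Appendix B. ∎

An $m$-bit scheme has at most $2^m$ outputs, so uniform accuracy $\epsilon$ forces $m\ge H$. This holds even for an encoder that sees $\boldsymbol f$ itself. Since $\omega\le n+1$, the optimal number of measurements is $(1+o(1))H_\epsilon(K)$ as $\epsilon\to0$, for every infinite compact set $K$. We do not know whether the term $\sqrt H$ is necessary.

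**Theorem 2 (Convex classes).** *Let $K$ be compact, convex and nonempty.*

*(a) Given bounds $H\ge H_\epsilon(K)$ and $\omega\ge\omega_\epsilon(K)$, and $u\ge1$, Algorithm 2 takes $m\le H+C(\omega+\sqrt H+u)$ noiseless measurements. For each fixed $\boldsymbol f\in K$, its error is at most $\epsilon$ with probability at least $1-e^{-u}$. It uses $\operatorname{poly}(n,m)$ arithmetic operations and projections onto intersections of $K$ with half-spaces, and one $\ell_1$ regression over $K$.*

*(b) Suppose that $\operatorname{diam}K\ge6\epsilon$. If, with probability at least $1/2$, all $\boldsymbol f\in K$ can be recovered to accuracy $\epsilon$ from the unquantized vector $\boldsymbol{Af}$, then $m\ge c\,\omega_\epsilon(K)$.*

*Proof.* See Appendix C. ∎

Hence, for every convex class of diameter at least $6\epsilon$, the optimal number of adaptive binary measurements for uniform recovery has order $H_\epsilon+\omega_\epsilon$.

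**Theorem 3 (Analysis-sparse signals).** *Let $\boldsymbol{DD}^T=\boldsymbol I$, $N\ge2$, $\log N\le d\le s$ and $\kappa\ge1$. Assume that*
$$\boldsymbol D_{S^c}\boldsymbol D_{S^c}^T\text{ has at most }d\text{ eigenvalues below }\kappa^{-2}\quad\text{whenever }|S|\le s.\tag{2}$$
*For $\epsilon,\delta\in(0,1)$, Algorithm 3 takes at most*
$$m=(1+\delta)\,d\log_2(1/\epsilon)+C_\delta\,\kappa^2s\log N$$
*noiseless measurements, where $C_\delta$ depends only on $\delta$. It uses $\operatorname{poly}(N,m)$ arithmetic operations and second-order cone programs. Each fixed $s$-analysis-sparse $\boldsymbol f$ with $\|\boldsymbol f\|_2\le1$ is recovered to accuracy $\epsilon$ with probability at least $1-mN^{-10}$.*

*Proof.* See Appendix D. ∎

Every tight frame satisfies (2) with $d=s$ and $\kappa=1$, because $\boldsymbol D_{S^c}\boldsymbol D_{S^c}^T=\boldsymbol I-\boldsymbol D_S\boldsymbol D_S^T$. No incoherence is needed. For an orthonormal basis, a volume comparison shows that success probability $1/2$ for each signal already requires $m\ge s\log_2(1/\epsilon)-1$.

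We now describe the algorithms in three items. The first two take $m=h+q$ measurements. The integer $h$ is essentially the entropy, $\Omega$ has the order of the additive term, and $q=\lceil C_2\Omega\rceil$. Appendix A specifies $h$ and $\Omega$. We put
$$b_t=2^{-(h-t)/\Omega}\quad(1\le t\le h),\qquad\text{so that}\qquad\sum_{t\le h}b_t\le2\Omega .$$

**1) Sampling an arbitrary class.** The first $h$ measurements bisect a weighted net. A candidate is penalized only if it contradicts a bit by more than $2/b_t$, a tolerance that shrinks over time. This leaves a list of $e^{O(\Omega)}$ candidates. During the last $q$ measurements, most thresholds are forced to lie near $\langle\boldsymbol a_t,\boldsymbol f\rangle$. The decoder then treats these thresholds as analog measurements.

> **Algorithm 1.** Choose units so that $\epsilon=101$. Let $X$ be a maximal subset of $K$ with pairwise distances greater than $1$. Give each $\boldsymbol x\in X$ weight $1$. Let $\psi(z)$ be $z/100$ clipped to $[-1,1]$.
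>
> 1. For $t=1,\dots,h$: let $\varphi_t$ be a weighted median of $\langle\boldsymbol a_t,\boldsymbol x\rangle$, and read $y_t$. Multiply by $\gamma_t=\max(b_t,1/h)$ the weight of every $\boldsymbol x$ with $y_t(\langle\boldsymbol a_t,\boldsymbol x\rangle-\varphi_t)<-2/b_t$.
> 2. Let $L$ be the set of points of weight at least $e^{-C_1\Omega}$, and let $\pi$ be uniform on $L$.
> 3. For $t=h+1,\dots,m$: choose $\varphi_t$ so that $\sum_{\boldsymbol x}\pi(\boldsymbol x)\psi(\langle\boldsymbol a_t,\boldsymbol x\rangle-\varphi_t)=0$, and read $y_t$. Multiply each $\pi(\boldsymbol x)$ by $1+\frac12y_t\psi(\langle\boldsymbol a_t,\boldsymbol x\rangle-\varphi_t)$.
> 4. Return a minimizer over $L$ of $\sum_{t>h}|\psi(\langle\boldsymbol a_t,\boldsymbol x\rangle-\varphi_t)|$.

**2) Sampling a convex class.** The net is replaced by a distribution that can be sampled. Let $\sigma=\Omega^{-1/2}$. For a compact convex set $P$, draw $\boldsymbol z$ from the log-concave density proportional to $\exp(-\operatorname{dist}(\boldsymbol z,P)^2/2\sigma^2)$. Let $\mu_P$ be the law of the projection of $\boldsymbol z$ onto $P$.

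> **Algorithm 2.** Choose units so that $\epsilon=8B_0$, where $B_0$ is a large absolute constant. Put $K_0=K$. Let $\beta_t=2/b_t$ for $t\le h$, and $\beta_t=B_0$ for $t>h$.
>
> 1. For $t=1,\dots,m$:
>    - Compute an approximate median $\zeta_t$ of $\langle\boldsymbol a_t,\boldsymbol x\rangle$ under $\mu_{K_{t-1}}$.
>    - Set $\varphi_t=\zeta_t+\tau_t$, with $\tau_t$ uniform on $[-\beta_t,\beta_t]$, and read $y_t$.
>    - Put $K_t=\{\boldsymbol x\in K_{t-1}:y_t(\langle\boldsymbol a_t,\boldsymbol x\rangle-\varphi_t)\ge0\}$.
> 2. Return a minimizer over $K$ of $\sum_{t>h}|\langle\boldsymbol a_t,\boldsymbol x\rangle-\zeta_t|$.

**3) Sampling an analysis-sparse signal.** As observed in [1], a thresholded coefficient vector need not be the analysis vector of any signal. We therefore use thresholding only to define a convex class, and pass that class to Algorithm 2. The parameter $k$ is a guess of how many coefficients are about to become visible at the current scale.

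> **Algorithm 3.** Let $\ell=\lceil C/\delta^2\rceil$, $r_j=2^{-\ell j}$ and $\boldsymbol f_0=\boldsymbol 0$. Let $k_0$ be the largest power of $4$, possibly with negative exponent, such that $4^\ell\kappa^2k_0\log N\le d$.
>
> For $j=1,\dots,\lceil\log_2(4/\epsilon)/\ell\rceil$, make attempts with $k=k_0,4k_0,16k_0,\dots$ until one is accepted. An attempt sets $\theta=r_j/(\kappa\sqrt k)$ and has three steps.
>
> 1. *Probe.* Estimate every entry of $\boldsymbol D^T\boldsymbol f$ to within $\theta/2$. Let $S$ index the estimates of magnitude greater than $\theta/2$.
> 2. *Refine.* Run Algorithm 2 with accuracy $2r_j$ on
> $$K=\{\boldsymbol z\in B(\boldsymbol f_{j-1},4r_{j-1}):\ \|\boldsymbol D_{S^c}^T\boldsymbol z\|_1\le k\theta,\ \|\boldsymbol D_{S^c}^T\boldsymbol z\|_\infty\le\theta\}.$$
> Reject the attempt if an empty set is encountered.
> 3. *Test.* Apply a test that accepts the result if its error is at most $2r_j$ and rejects it if its error exceeds $4r_j$. An accepted result becomes $\boldsymbol f_j$.
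>
> Return the last $\boldsymbol f_j$, stopping early if the budget $m$ is exhausted.

Appendix D implements the probe and the test with measurements of the form (1).

## III. Examples

**Arbitrary dictionaries.** Let $K$ be the part of the unit ball that lies in a union of $M$ subspaces whose largest dimension is $d\ge1$. For $\epsilon<1$, volume comparison gives
$$d\log_2(1/\epsilon)\le H_\epsilon\le d\log_2(3/\epsilon)+\log_2M.$$
The set $\Gamma_\epsilon$ lies in a union of $M^2$ unit balls of dimension at most $2d$, so $\omega_\epsilon\le C(d+\log M)$.

For synthesis sparsity in any dictionary, $d\le s$ and $M\le\binom Ns$. The same holds for analysis sparsity in any dictionary of rank $n$. By Theorem 1, the optimal number $m^*$ of measurements for uniform recovery with probability $0.99$ satisfies
$$0\le m^*-d\log_2\frac1\epsilon\le C\Big(s\log\frac{eN}s+\sqrt{d\log\frac1\epsilon}\Big).$$
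The square root is absorbed by the first term when $\epsilon\ge2^{-s}$.

Asymptotically, every $d$ further measurements therefore gain $6.02$ dB, and no scheme gains more. The difference between $d$ and $s$ can be large. For a $50\times1000$ dictionary in general position, as in the experiments of [1], nonzero analysis-sparse signals have $s\ge951$, while $d=s-950$. The dimension $d$ does not govern stable recovery from linear measurements [20], but it does govern the decay rate here.

**Effectively sparse signals.** For every dictionary, Theorems 1 and 2 apply to the convex class $\{\|\boldsymbol f\|_2\le1,\ \|\boldsymbol D^T\boldsymbol f\|_1\le\sqrt s\}$ that underlies [1].

They do not give exponential decay in $m/(s\log N)$ for effectively sparse signals, and no scheme can. To see this, take $\boldsymbol D=\boldsymbol I$, $s\ge4$, $\epsilon\le1/4$ and $l=\lfloor s/(64\epsilon^2)\rfloor<n$. Every vector $(1/2,\boldsymbol v,\boldsymbol 0)$ with $\boldsymbol v\in\mathbb R^l$ and $\|\boldsymbol v\|_2\le2\epsilon$ satisfies $\|\boldsymbol f\|_1\le\sqrt s\|\boldsymbol f\|_2$. Hence $H_\epsilon\ge l$. The exponential rate stated in [1] therefore needs a stronger hypothesis, such as the exact sparsity in Theorem 3.

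## Appendix

### A. Preliminaries

We use Sudakov minoration, Chevet's inequality, the matrix deviation inequality, symmetrization, contraction and Gaussian concentration in their standard forms [21].

In Algorithms 1 and 2, the units make $\epsilon$ an absolute constant larger than $1$. Put $\Gamma=\Gamma_1$ and $\omega_1=\omega_1(K)$. Since $\Gamma\subset\epsilon\,\Gamma_\epsilon$, we have $\omega_1\le C\omega$.

For $r\ge1$, differences of points of $K\cap B(\boldsymbol x,r)$ lie in $2r\Gamma$. By Sudakov minoration, $K\cap B(\boldsymbol x,r)$ is covered by $2^{C_0\omega_1}$ balls of radius $r/2$, where $C_0\ge1$. Iteration gives
$$K\cap B(\boldsymbol x,\rho)\text{ is covered by }(4\rho)^{C_0\omega_1}\text{ balls of radius }\tfrac12\qquad(\rho\ge1).\tag{3}$$

We can therefore fix an integer $1\le h\le H+C\omega$ such that $2^h$ balls of radius $1/2$ cover $K$. Set
$$\Omega=6C_0\omega_1+\sqrt h+F(1+\log h)+u+3,$$
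with $F=0$ in Algorithm 2. Any known bound $C\omega$ may replace $\omega_1$ here. Then $m=h+q$ satisfies the bounds of Theorems 1 and 2. Each proof discards fewer than twenty events of probability at most $e^{-\Omega}$, so the total failure probability is at most $e^{-u}$.

Let $\boldsymbol A'$ consist of the last $q$ rows of $\boldsymbol A$. If $C_2$ is large, then with probability at least $1-2e^{-\Omega}$,
$$\|\boldsymbol A'\boldsymbol v\|_2\le2\sqrt q\quad(\boldsymbol v\in\Gamma),\qquad\sum_{t>h}\min(1,|\langle\boldsymbol a_t,\boldsymbol v\rangle|)\ge\frac q2\quad(\boldsymbol v\in\Gamma,\ \|\boldsymbol v\|_2=1).\tag{4}$$
The first bound follows from the matrix deviation inequality. In the second, each term has mean greater than $0.6$. By symmetrization and contraction, the largest deviation of the sum has mean at most $C\sqrt q\,w(\Gamma)$. This deviation is a $\sqrt q$-Lipschitz function of $\boldsymbol A'$, so it is at most $C\sqrt{q\Omega}$ with probability at least $1-e^{-\Omega}$.

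For a probability measure $\mu$, define the largest mass of a slab by
$$Q(\mu,\boldsymbol a,\beta)=\sup_{\varphi\in\mathbb R}\mu\{\boldsymbol x:|\langle\boldsymbol a,\boldsymbol x\rangle-\varphi|\le\beta\}.$$

**Lemma 1.** *Let $\mu$ have bounded support, and suppose that $\mu(B(\boldsymbol x,\rho))\le2^{-R}$ for all $\boldsymbol x$. Let $0<\eta\le1$ and $0<\beta\le2^{-12}\eta^2\rho$. For a standard normal vector $\boldsymbol a$,*
$$\mathbb P\{Q(\mu,\boldsymbol a,\beta)>\eta\}\le(2/\eta)\,2^{-\eta R/48}.$$

*Proof.* Rescale so that $\rho=1$. Call the probability $\alpha$, and assume $\alpha>0$.

*Step 1: centering the slab.* Let $G_{\boldsymbol x}$ be the event that $\mu\{\boldsymbol x':|\langle\boldsymbol a,\boldsymbol x'-\boldsymbol x\rangle|\le2\beta\}\ge\eta$. If a slab has mass at least $\eta$, then $G_{\boldsymbol x}$ holds for every $\boldsymbol x$ in that slab. Averaging over $\boldsymbol x\sim\mu$ gives a point $\boldsymbol x_0$ such that $G=G_{\boldsymbol x_0}$ has probability at least $\eta\alpha$. Define the deterministic set
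$$V=\big\{\boldsymbol v\in\operatorname{supp}\mu-\boldsymbol x_0:\ \mathbb P\big(|\langle\boldsymbol a,\boldsymbol v\rangle|\le2\beta\mid G\big)\ge\eta/2\big\}.$$
The $\mu$-average of this conditional probability is at least $\eta$. Hence $\mu(\boldsymbol x_0+V)\ge\eta/2$.

*Step 2: enclosing $V$ in an ellipsoid.* Start from $\boldsymbol M_0=\boldsymbol I$. As long as some $\boldsymbol v_i\in V$ has $\boldsymbol v_i^T\boldsymbol M_{i-1}^{-1}\boldsymbol v_i>1/4$, put
$$\boldsymbol M_i=\boldsymbol M_{i-1}+\frac{\boldsymbol v_i\boldsymbol v_i^T}{\beta^2},\qquad\Delta_i^2=1+\frac{\boldsymbol v_i^T\boldsymbol M_{i-1}^{-1}\boldsymbol v_i}{\beta^2}=\frac{\det\boldsymbol M_i}{\det\boldsymbol M_{i-1}}.$$
Then $\Delta_i\ge1/(2\beta)\ge2^{11}/\eta^2$. Since $V$ is bounded, $\det\boldsymbol M_i$ grows at most polynomially in $i$. The process therefore stops at a matrix $\boldsymbol M$ with $\boldsymbol v^T\boldsymbol M^{-1}\boldsymbol v\le1/4$ on $V$.

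Let $E$ be spanned by the eigenvectors of $\boldsymbol M$ with eigenvalues $\lambda_j>2$. The component of any $\boldsymbol v\in V$ orthogonal to $E$ has norm at most $1/\sqrt2$. The component in $E$ lies in an ellipsoid with semiaxes $\sqrt{\lambda_j}/2$. By volume comparison, this ellipsoid is covered by
$$\prod_j3\sqrt{\lambda_j/2}\le\prod_j\lambda_j^2\le(\det\boldsymbol M)^2$$
balls of radius $1/\sqrt2$. Thus $(\det\boldsymbol M)^2$ unit balls cover $V$, and
$$\eta/2\le2^{-R}(\det\boldsymbol M)^2.\tag{5}$$

*Step 3: a large determinant makes $G$ unlikely.* Let $Y_i=\langle\boldsymbol a,\boldsymbol v_i\rangle/\beta+g_i$, with independent standard normal variables $g_i$. Given $Y_1,\dots,Y_{i-1}$, the vector $\boldsymbol a$ is normal with covariance $\boldsymbol M_{i-1}^{-1}$. So $Y_i$ is conditionally normal with variance $\Delta_i^2$, and the event $|Y_i|\le3$ has conditional probability at most $3/\Delta_i$.

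Put $U=\frac12\sum_i\mathbf 1\{|Y_i|\le3\}\log\Delta_i$. Since $3\Delta_i^{-1/2}\le\eta/12$ and $\log\Delta_i\ge1$,
$$\mathbb Ee^U\le\prod_i\big(1+3\Delta_i^{-1/2}\big)\le\exp\Big(\frac\eta{12}\sum_i\log\Delta_i\Big).$$
On the other hand, $\mathbb P(|Y_i|\le3\mid G)\ge(\eta/2)\,\mathbb P(|g_i|\le1)\ge\eta/3$. Jensen's inequality gives
$$\mathbb Ee^U\ge\mathbb P(G)\,e^{\mathbb E[U\mid G]}\ge\eta\alpha\exp\Big(\frac\eta6\sum_i\log\Delta_i\Big).$$
Hence $\eta\alpha\le(\det\boldsymbol M)^{-\eta/24}$. By (5), this is at most $(2/\eta)^{\eta/48}2^{-\eta R/48}\le2\cdot2^{-\eta R/48}$. ∎

**Lemma 2.** *Let numbers $Z_0\ge Z_1\ge\dots\ge Z_h>0$, probability measures $\mu_t$ on $K$, and the rows $\boldsymbol a_t$ be adapted to a filtration in which $\boldsymbol a_t$ is independent of the past. Put $p_t=Q(\mu_{t-1},\boldsymbol a_t,2/b_t)$. Suppose that*

1. *$Z_0\le2^h$;*
2. *$Z_t\,\mu_t(B(\boldsymbol x,\rho))\le(4\rho)^{\Omega/6}$ for all $t$, all $\boldsymbol x$ and all $\rho\ge1$;*
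3. *$Z_t\le(\frac12+p_t+\gamma_t)Z_{t-1}$ for some possibly random $\gamma_t\ge0$.*

*Then $Z_h\le\exp(C\Omega+2\sum_t\gamma_t)$ with probability at least $1-2^{-h}e^{-\Omega}$.*

*Proof.* Call step $t$ *active* if $Z_{t-1}\ge2^{h-t+4\Omega}$. Step $1$ is inactive. If $t_0$ is the last inactive step, then $Z_{t_0}\le2^{h-t_0+4\Omega}$. Applying the third hypothesis to the later steps gives
$$Z_h\le2^{4\Omega}\exp\Big(2\sum_{t\text{ active}}p_t+2\sum_t\gamma_t\Big).\tag{6}$$

Put $\rho_t=2^{13}b_t^{-3}$ and $R_t=\Omega+(h-t)/2$. We have $(4\rho_t)^{\Omega/6}\le2^{3\Omega+(h-t)/2}$. At an active step, every ball of radius $\rho_t$ therefore has $\mu_{t-1}$-mass at most $2^{-R_t}$. Also $2/b_t=2^{-12}b_t^2\rho_t$, so Lemma 1 applies for every $\eta\in[b_t,1]$.

Let $\eta_t=b_t+96/\sqrt{R_t}$. For $\eta\ge\eta_t$ we have $(2/\eta)2^{-\eta R_t/96}\le1$. At an active step, it follows that
$$\mathbb P(p_t>\eta\mid\text{past})\le2^{-\eta R_t/96}\le2^{-\eta\Omega/96}\qquad(\eta\ge\eta_t).$$
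Thus $\xi_t=(p_t-\eta_t)_+\mathbf 1\{t\text{ active}\}$ satisfies $\mathbb E[2^{\Omega\xi_t/192}\mid\text{past}]\le2$. Markov's inequality and $\Omega^2\ge h$ give
$$\mathbb P\Big(\sum_t\xi_t>768\,\Omega\Big)\le2^{h-4\Omega^2}\le2^{-h}e^{-\Omega}.$$
Finally, $\sum_t\eta_t\le2\Omega+C\sqrt h\le C\Omega$. Substituting these two bounds into (6) proves the lemma. ∎

### B. Proof of Theorem 1

*The list is short.* Fix a bit string in $\{\pm1\}^h$, and run step 1 of Algorithm 1 on that string. Let $Z_t$ be the total weight and $\mu_t$ the normalized weights. They depend only on $\boldsymbol a_1,\dots,\boldsymbol a_t$.

A ball of radius $1/2$ contains at most one point of $X$, and all weights are at most $1$. The choice of $h$ and (3) therefore give the first two hypotheses of Lemma 2. The third holds because an unpenalized point lies either strictly on the reported side of the median or within $2/b_t$ of it. Moreover, $\sum_t\gamma_t\le2\Omega+1$.

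Now take a union bound over the $2^h$ strings. With probability at least $1-e^{-\Omega}$, we have $Z_h\le e^{C\Omega}$ for every string. Whatever bits are observed,
$$\log|L|\le(C+C_1)\Omega.\tag{7}$$

*The list contains a good point.* By Chevet's inequality and Gaussian concentration, with probability at least $1-e^{-\Omega}$,
$$\sup_{\boldsymbol v\in\Gamma}\sum_{t\le h}b_t\langle\boldsymbol a_t,\boldsymbol v\rangle^2\le C\Big(w(\Gamma)^2+\sum_tb_t+\Omega\Big)\le C\Omega.\tag{8}$$
Assume (4), (7) and (8). The rest of the proof is deterministic.

Let $\boldsymbol f\in K$. Choose $\boldsymbol x^*\in X$ within distance $1$ of $\boldsymbol f$, and put $\boldsymbol v=\boldsymbol f-\boldsymbol x^*\in\Gamma$. The analog noise is at most $1$ in our units, so every unflipped bit satisfies
$$y_t(\langle\boldsymbol a_t,\boldsymbol x^*\rangle-\varphi_t)\ge-|\langle\boldsymbol a_t,\boldsymbol v\rangle|-1.\tag{9}$$
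If such a bit penalizes $\boldsymbol x^*$, then $|\langle\boldsymbol a_t,\boldsymbol v\rangle|\ge1/b_t$. In that case
$$\log(1/\gamma_t)\le1/b_t\le b_t\langle\boldsymbol a_t,\boldsymbol v\rangle^2 .$$
The flipped bits lower the log-weight of $\boldsymbol x^*$ by at most $F\log h\le\Omega$. By (8), $\boldsymbol x^*\in L$ once $C_1$ is large enough.

*The last thresholds track the signal.* In step 3, the threshold exists by continuity, and the update keeps $\pi$ a probability vector. Write $\psi_t=\psi(\langle\boldsymbol a_t,\boldsymbol x^*\rangle-\varphi_t)$. Since $\pi(\boldsymbol x^*)\le1$ at the end, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\sum_{t>h}\Big(\frac{y_t\psi_t}2-\frac{\psi_t^2}4\Big)\le\log|L|.$$
Each summand is at least $|\psi_t|/4-|\psi_t|\mathbf 1\{y_t\psi_t<0\}$. If $y_t\psi_t<0$, then either the bit was flipped or (9) gives $|\psi_t|\le(|\langle\boldsymbol a_t,\boldsymbol v\rangle|+1)/100$. By (4), $\|\boldsymbol A'\boldsymbol v\|_1\le2q$. Hence, for large $C_2$,
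$$\sum_{t>h}|\psi_t|\le4\log|L|+4F+\frac{12q}{100}<\frac q4 .$$

The output $\widehat{\boldsymbol f}$ minimizes this sum over $L$, so it satisfies the same bound. Since $|\psi|$ is even and subadditive,
$$\sum_{t>h}\min\Big(1,\frac{|\langle\boldsymbol a_t,\widehat{\boldsymbol f}-\boldsymbol x^*\rangle|}{100}\Big)<\frac q2 .$$
If $\|\widehat{\boldsymbol f}-\boldsymbol x^*\|_2\ge100$, the normalized difference lies in $\Gamma$ and contradicts (4). Therefore $\|\widehat{\boldsymbol f}-\boldsymbol f\|_2\le101=\epsilon$. ∎

### C. Proof of Theorem 2

*The potential.* For a compact set $P$, define the Wills functional
$$W_\sigma(P)=(2\pi\sigma^2)^{-n/2}\int e^{-\operatorname{dist}(\boldsymbol z,P)^2/2\sigma^2}\,d\boldsymbol z .$$
Write $W=W_\sigma$ for $\sigma=\Omega^{-1/2}$. This functional is monotone, subadditive under unions, zero on the empty set and at least $1$ on nonempty sets.

We use three classical facts about the intrinsic volumes $V_j$ of a compact convex set $P$.

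- Hadwiger's formula states that $W_\sigma(P)=\sum_{j=0}^nV_j(P)(\sqrt{2\pi}\,\sigma)^{-j}$; see [16].
- McMullen's inequality [23] states that $W_\sigma(P)\le e^{w(P)/\sigma}$.
- Crofton's formula [22] states that, for $1\le j\le n$, the integral of $V_{j-1}(P\cap\Pi)$ over hyperplanes $\Pi$, against a motion-invariant measure, is a constant multiple of $V_j(P)$.

Apply the last fact to $\Pi_{\boldsymbol a,\varphi}=\{\boldsymbol x:\langle\boldsymbol a,\boldsymbol x\rangle=\varphi\}$, with $\boldsymbol a$ standard normal and Lebesgue measure in $\varphi$. Taking $P$ to be $j$-dimensional shows that the constant is the mean norm of a standard normal vector in $\mathbb R^j$. Thus
$$\mathbb E\int V_{j-1}(P\cap\Pi_{\boldsymbol a,\varphi})\,d\varphi\le\sqrt j\,V_j(P).\tag{10}$$

The intersection of $K$ with a unit ball has width at most $2\sqrt\Omega$. If $M$ unit balls cover $P\subset K$, McMullen's inequality therefore gives
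$$\max\big(W_\sigma(P),W_{\sigma/2}(P)\big)\le Me^{4\Omega}.\tag{11}$$

For a lower bound, let $Y$ be a maximal subset of $P$ with pairwise distances greater than $4$. If $\sup_{\boldsymbol v\in\Gamma}\langle\boldsymbol g,\boldsymbol v\rangle\le2\sqrt\Omega$, then each $\boldsymbol x\in Y$ is the point of $Y$ nearest to $\boldsymbol x+\sigma\boldsymbol g$. This event has probability at least $1/2$. Integrating over the Voronoi cells of $Y$ gives $W(P)\ge W(Y)\ge|Y|/2$. By (3), $2^\Omega|Y|$ unit balls cover $P$. With (11), we obtain $W_{\sigma/2}(P)\le2^{C\Omega}W(P)$.

Now let $P\subset K$ be convex and nonempty. Let $J$ take the value $j$ with probability proportional to the $j$th term of Hadwiger's formula. Then
$$\mathbb EJ\le\log_2\mathbb E2^J=\log_2\frac{W_{\sigma/2}(P)}{W(P)}\le C\Omega .$$
Combining this with (10) gives
$$\mathbb E\int\frac{W(P\cap\Pi_{\boldsymbol a,\varphi})}{W(P)}\,d\varphi\le\sqrt{2\pi}\,\sigma\sqrt{\mathbb EJ}\le C_3.\tag{12}$$

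*Computing the medians.* By [24], a log-concave density with an evaluation oracle and a known maximizer can be sampled to a prescribed total variation error in polynomial time. The time depends polynomially on the dimension, the inverse error, and the logarithm of the ratio of outer to inner scale.

Our density is maximal on $K_{t-1}$ and within a constant factor of its maximum on a ball of radius $\sigma$. It has Gaussian decay outside a set of diameter at most $2^h$. Polynomially many samples therefore give a point $\zeta_t$ such that each open side of $\zeta_t$ has mass at most $\frac12+\frac1{8m}$. This holds for all $t$ with probability at least $1-e^{-\Omega}$.

*One cut.* Fix $\boldsymbol f\in K$, so that $\boldsymbol f\in K_t$ for all $t$. Write $\mu_t=\mu_{K_t}$ and
$$O_t=\frac{W(K_{t-1}\cap\Pi_{\boldsymbol a_t,\varphi_t})}{W(K_{t-1})}\in[0,1].$$
If the projection of $\boldsymbol z$ onto $K_{t-1}$ is not strictly on the reported side, then its projection onto $K_t$ lies on the cutting hyperplane. Splitting the integral for $W(K_t)$ accordingly gives
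$$\frac{W(K_t)}{W(K_{t-1})}\le\mu_{t-1}\{\boldsymbol x:y_t(\langle\boldsymbol a_t,\boldsymbol x\rangle-\varphi_t)>0\}+O_t.\tag{13}$$
The dither and (12) give $\mathbb E[O_t\mid\text{past}]\le C_3/(2\beta_t)$.

We will use the following form of Chernoff's bound. Suppose that adapted variables in $[0,1]$ have conditional means whose sum is at most $\Lambda$. Then their sum is at most $2\Lambda+\Omega$ with probability at least $1-e^{-\Omega}$.

*The first $h$ measurements.* Put $Z_t=e^{-4\Omega}W(K_t)$. For every ball $B$ we have $\mu_t(B)\le W(K_t\cap B)/W(K_t)$. Hence (3) and (11) give the first two hypotheses of Lemma 2.

By (13), the third hypothesis holds with $\gamma_t$ equal to $O_t$ plus the error of the median. Chernoff's bound gives $\sum_{t\le h}\gamma_t\le C\Omega$. Lemma 2 then gives $W(K_h)\le e^{C\Omega}$.

*The last $q$ measurements.* Let $I$ be the set of $t>h$ with $|\langle\boldsymbol a_t,\boldsymbol f\rangle-\zeta_t|>B_0$. Let $I'\subset I$ consist of those $t$ for which $\tau_t$ has the sign of $\langle\boldsymbol a_t,\boldsymbol f\rangle-\zeta_t$.

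Each element of $I$ enters $I'$ with conditional probability $1/2$. Since $e^{1/4}(1+e^{-1})/2<1$, we have $\mathbb E\,e^{|I|/4-|I'|}\le1$. Thus $|I|\le4|I'|+4\Omega$ with probability at least $1-e^{-\Omega}$.

If $t\in I'$ and $O_t\le1/8$, then (13) gives $W(K_t)\le\frac34W(K_{t-1})$. Since $W(K_m)\ge1$, this happens at most $C\Omega$ times. By Markov's inequality and Chernoff's bound, $O_t>1/8$ for at most $8C_3q/B_0+\Omega$ values of $t>h$. For large $B_0$ and $C_2$, we conclude that $|I|\le q/256$.

Put $\boldsymbol v=\widehat{\boldsymbol f}-\boldsymbol f$. Optimality of $\widehat{\boldsymbol f}$ and the triangle inequality give
$$\|\boldsymbol A'\boldsymbol v\|_1-2\sum_{t\in I}|\langle\boldsymbol a_t,\boldsymbol v\rangle|\le2B_0q .$$
If $\|\boldsymbol v\|_2\ge1$, then (4) and the Cauchy–Schwarz inequality bound the left side below by $(q/2-q/4)\|\boldsymbol v\|_2$. Hence $\|\boldsymbol v\|_2\le8B_0=\epsilon$. This proves (a).

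*The converse.* For convex $K$, we have $\epsilon\Gamma_\epsilon=(K-K)\cap B(\boldsymbol 0,\epsilon)$. By the Gaussian Dvoretzky–Milman theorem [21, Ch. 11], with probability at least $0.9$ the set $\boldsymbol A\Gamma_\epsilon$ contains the centered ball of radius $w(\Gamma_\epsilon)-C\sqrt m$.

Fix $\boldsymbol v_0\in K-K$ of norm $6\epsilon$. With probability at least $0.9$, $\|\boldsymbol{Av}_0\|_2\le C\epsilon\sqrt m$. Suppose that both events hold and that $w(\Gamma_\epsilon)$ exceeds a large multiple of $\sqrt m$. Then $\boldsymbol{Av}_1=\boldsymbol{Av}_0$ for some $\boldsymbol v_1\in\epsilon\Gamma_\epsilon$.

The vector $(\boldsymbol v_0-\boldsymbol v_1)/2$ belongs to $(K-K)\cap\ker\boldsymbol A$ and has norm greater than $2\epsilon$. So two signals more than $2\epsilon$ apart have the same measurements, and one of them is not recovered. Recovery also requires $m\ge1$. Therefore $\omega_\epsilon\le Cm$, which proves (b). ∎

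### D. Proof of Theorem 3

Let $\boldsymbol x=\boldsymbol D^T\boldsymbol f$. We maintain the bound $\|\boldsymbol f-\boldsymbol f_j\|_2\le4r_j$, which holds for $j=0$. Consider an attempt with parameters $(j,k)$, and assume that all earlier steps succeeded. We implement each of its three steps with failure probability at most $N^{-10}/3$.

*Probe.* Let $r=4r_{j-1}$. Use the threshold $\langle\boldsymbol a,\boldsymbol f_{j-1}\rangle+\tau$, where $\tau$ has the Cauchy density $p(\tau)=r/(\pi(r^2+\tau^2))$. Put
$$v=\langle\boldsymbol a,\boldsymbol f-\boldsymbol f_{j-1}\rangle,\qquad\xi=\frac{y+\operatorname{sign}\tau}{2p(\tau)}.$$
The numerator equals $2\operatorname{sign}v$ when $\tau$ lies between $0$ and $v$, and it vanishes otherwise. Therefore
$$\mathbb E[\xi\mid\boldsymbol a]=v,\qquad\mathbb E[\xi^2\mid\boldsymbol a]=\pi\Big(r|v|+\frac{|v|^3}{3r}\Big).$$

Each column $\boldsymbol d_i$ of $\boldsymbol D$ has norm at most $1$. So $\langle\boldsymbol d_i,\boldsymbol f_{j-1}\rangle+\xi\langle\boldsymbol a,\boldsymbol d_i\rangle$ has mean $x_i$ and variance at most $Cr^2$. A median of means estimates all $x_i$ to within $\theta/2$ from
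$$C(1+r^2/\theta^2)\log N\le C(1+4^\ell\kappa^2k)\log N$$
measurements. Then $S\subset\operatorname{supp}\boldsymbol x$, and $|x_i|\le\theta$ for $i\notin S$.

*Refine.* Let $E$ be spanned by the eigenvectors in (2) with eigenvalues below $\kappa^{-2}$, so that $\dim E\le d$. The projection of any $\boldsymbol z$ onto $E^\perp$ equals $\boldsymbol{RD}_{S^c}^T\boldsymbol z$ for a matrix $\boldsymbol R$ of norm at most $\kappa$.

The projection of $K$ onto $E^\perp$ thus lies in the centered ball of radius $\kappa\theta\sqrt k=r_j$. Its width is at most
$$\kappa k\theta\sqrt{2\log2N}=r_j\sqrt{2k\log2N}.$$
The projection of $K$ onto $E$ lies in a ball of radius $2^{\ell+2}r_j$. It follows that
$$H_{2r_j}(K)\le d(\ell+4),\qquad\omega_{2r_j}(K)\le C(d+k\log N).$$
We run Algorithm 2 with these bounds and $u=C\log N$. If $\boldsymbol f\in K$, its result has error at most $2r_j$.

*Test.* For the result $\boldsymbol f'$, use the threshold $\langle\boldsymbol a,\boldsymbol f'\rangle+2r_j$. The probability that $y=1$ is below $0.16$ if the error is at most $2r_j$. It is above $0.30$ if the error exceeds $4r_j$. Take $C\log N$ measurements, and accept if at most a quarter of them equal $1$.

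*Number of measurements.* Since $d\ge\log N$, one attempt uses at most
$$d\ell+Cd\sqrt\ell+C4^\ell\kappa^2k\log N$$
measurements. By the choice of $k_0$, the first attempt for each $j$ uses at most $d\ell+Cd\sqrt\ell$. An attempt that follows a rejection at level $k$ uses at most $C\ell4^\ell\kappa^2k\log N$.

It remains to sum $k$ over the rejected attempts. Rejection implies $\boldsymbol f\notin K$. Only the $\ell_1$ constraint can fail, so
$$k<\nu(\theta):=\sum_{i:\,|x_i|\le\theta}\frac{|x_i|}\theta .$$
Every value of $\kappa\theta$ is a power of $2$. Summed over the distinct values of $\theta$, each nonzero coefficient contributes at most $2$. Hence $\sum_\theta\nu(\theta)\le2s$.

The pair $(\theta,k)$ determines $j$. Attempts with the same $\theta$ therefore have distinct values of $k$, all of them powers of $4$. Consequently,
$$\sum_{\text{rejected}}k\le\frac43\sum_\theta\nu(\theta)\le3s.$$

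The total number of measurements is at most
$$\Big(1+\frac C{\sqrt\ell}\Big)\,d\,\big(\log_2(1/\epsilon)+\ell+2\big)+C\ell4^\ell\kappa^2s\log N.$$
For $\ell=\lceil C/\delta^2\rceil$, this is within the stated budget $m$. There are at most $m$ attempts, so all steps succeed with probability at least $1-mN^{-10}$. For the last index $j$, the error is at most $4r_j\le\epsilon$. ∎
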